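# Scoring a Large Crowd with Non-Gaussian Noise: How Many Control Questions Can It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Questions with known answers reveal the biases of crowd workers, but they use up part of each worker's budget of $\ell$ questions. For Gaussian noise, Liu, Steyvers and Ihler showed that a two-stage estimator should use about $\sqrt\ell$ such controls. We determine how far this rule extends for additive worker biases and i.i.d. noise with finite variance and Fisher information, using minimax estimators in the limit of many workers. We characterize exactly the curves that the error can trace as the number of controls runs from $1$ to $\ell-1$. The Gaussian optimum is the smallest possible one. Every larger value up to $\ell-1$ is optimal for some noise, while log-concave noise gives exactly the values up to $\ell/2$. When the noise is unknown at design time, $\lceil\ell/4\rceil$ controls are within a factor $4/3$ of the best choice for all log-concave noise, and this constant is asymptotically optimal. Without log-concavity, the best factor is $\ln\ell+O(1)$. In contrast, the best assignment for joint estimation does not depend on the noise.

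## 1 Introduction

Workers who estimate prices or point spreads often err consistently in one direction. A requester can measure these biases by mixing *control* items, whose answers are known, among the *target* items. Each control displaces a target, so the requester must decide how to divide the budget.

Liu, Steyvers and Ihler (2013) solved this problem for Gaussian noise. If workers are scored on the controls alone, about $\sqrt\ell$ of their $\ell$ questions should be controls. If workers and targets are estimated jointly, about $\ell/\sqrt{n_t}$ suffice, where $n_t$ is the number of targets. For other smooth models they derived the asymptotic two-stage rule $\sqrt{a\ell}$, with a model-dependent constant $a$. The square-root rule has since been quoted as practical guidance (e.g., Hettiachchi et al., 2021). A parallel literature studies block designs for comparing treatments with a control by least squares (e.g., Hedayat and Majumdar, 1985). These results leave open what the *best* estimator can achieve at a given budget when the noise is not Gaussian, and how many controls it needs.

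The closest theory concerns location estimation. Port and Stone (1974) showed that the Pitman estimator asymptotically attains the information bound without regularity conditions. Kagan, Yu, Barron and Madiman (2012) proved that its variance times the sample size is monotone, with equality characterizing the Gaussian law, in the tradition of Stam (1959) and Artstein et al. (2004). Gupta et al. (2022) discuss densities whose fine structure helps only in large samples. Our problem has one nuisance parameter per worker (Neyman and Scott, 1948). It calls for inequalities on the information that survives when this parameter is eliminated.

This paper proves such an inequality and shows by construction that, for general noise, it is the only constraint. A second inequality, in the opposite direction, holds for log-concave noise. For large crowds, these give the exact range of the optimal number of controls, and the best rules that do not depend on the noise.

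## 2 Background

There are $m$ workers and $n_t$ targets. Each worker answers $\ell\ge2$ distinct items, of which $k$ are controls, and each target receives $r=m(\ell-k)/n_t$ labels. The labels are

$$x_{ij}=\mu_i+b_j+\xi_{ij},$$

where the target values $\mu_i$ and biases $b_j$ are arbitrary unknown reals, and the $\xi_{ij}$ are i.i.d. with density $f$. We call $f$ *regular* if it is absolutely continuous, has finite variance, and has a score $\psi=-f'/f$ with $\mathbb E\psi(\xi)^2<\infty$. All densities are regular, except in Proposition 4.2. Estimators may use $f$, except in Proposition 3.7.

**Effective Variance.** Let $\xi_0,\dots,\xi_k$ be one worker's errors on a target and $k$ controls. For $y\in\mathbb R^{k+1}$ write $\Delta y=(y_0-y_i)_{i=1}^k$. Eliminating the bias leaves the observation $\mu\mathbf 1+\Delta\xi$. Let $I_k$ be its Fisher information about $\mu$, and let $\mathcal F_k$ be the $\sigma$-field generated by $\Delta\xi$. The density of $\Delta\xi$ at $\Delta x$ is

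$$q(x)=\int\prod_{i=0}^k f(x_i+t)\,dt,$$

which is continuously differentiable because $f$ is bounded and continuous and $f'\in L^1$. Put

$$\phi_i^k=-\partial_i\log q(\xi)=\mathbb E[\psi(\xi_i)\mid\mathcal F_k].$$

Then $I_k=\mathbb E(\phi_0^k)^2\in(0,\infty)$. Define the *effective variance* $\sigma_k^2$ by $1/I_k=\sigma_k^2(1+1/k)$. The $\phi_i^k$ are exchangeable, and they sum to zero since $q$ is constant along $\mathbf 1$. Therefore

$$\operatorname{Cov}(\phi_0^k,\dots,\phi_k^k)=\frac1{\sigma_k^2}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^T}{k+1}\Big).\tag{1}$$

### 2.1 Optimal Consensus Estimators

We use two classical facts.

* In a translation family with squared error loss, the best equivariant (Pitman) estimator is minimax (Girshick and Savage, 1951; Kiefer, 1957).
* Suppose we see $N$ independent copies of $(\theta+X,Y)$, where $(X,Y)$ has a known law, $X\in\mathbb R^d$ has finite variance, and the information matrix $\mathcal J$ is finite. The Pitman estimator satisfies $N\operatorname{Cov}\succeq\mathcal J^{-1}$ (Cramér–Rao), and $N\operatorname{Cov}\to\mathcal J^{-1}$ (Port and Stone, 1974).

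**Two-stage Estimators.** A two-stage estimator of $\mu_i$ is any function of the control answers and the labels of item $i$. Let $R(r,k)$ be the minimax mean square error (MSE) in this class. An equivariant estimator depends only on each worker's differences, so the two facts give

$$R(r,k)\ge\frac{\sigma_k^2}{r}\Big(1+\frac1k\Big),\quad\text{and the ratio of the two sides tends to }1\text{ as }r\to\infty.\tag{2}$$

In the *large-crowd limit*, where $m\to\infty$ with $f,\ell,n_t$ fixed, the MSE is thus asymptotic to $n_t/(mV_k)$, where

$$V_k=(\ell-k)I_k=\frac{g(k)}{\sigma_k^2},\qquad g(k)=\frac{(\ell-k)k}{k+1}.$$

Let $k^*$ be the smallest maximizer of $V_k$ in $\{1,\dots,\ell-1\}$. The difference $g(k+1)-g(k)$ has the sign of $\ell-(k^2+3k+1)$. The smallest maximizer of $g$ is therefore

$$k_G=\lceil\sqrt{\ell+5/4}-3/2\rceil,$$

which is the rule of Liu et al. (2013).

**Joint Estimators.** A joint estimator is any function of all the labels.

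## 3 How many control items can it take?

By (2), the question is which sequences $\sigma_k^2$ can occur. We settle this first, and then draw the consequences for the choice of $k$.

### 3.1 Error Curves of Two-stage Estimators

**Theorem 3.1.** *(i). If $f$ is Gaussian, then $\sigma_k^2=\operatorname{Var}\xi$ for all $k$. For every other regular $f$, the sequence $\sigma_k^2$ is strictly decreasing.*

*(ii). If $f$ is regular and log-concave, then $(k+1)\sigma_k^2$ is nondecreasing. Equivalently, $I_k/k$ is nonincreasing.*

*Proof.* (i). For Gaussian noise, $\phi_0^k=(\xi_0-\bar\xi)/\operatorname{Var}\xi$, where $\bar\xi$ is the mean of $\xi_0,\dots,\xi_k$. This gives the first claim.

In general, put $G=\phi_0^{k+1}-\phi_1^{k+1}$. Since $\mathcal F_k\subset\mathcal F_{k+1}$, we have $\mathbb E[G\mid\mathcal F_k]=\phi_0^k-\phi_1^k$. By (1) and Jensen's inequality,

$$2/\sigma_k^2=\mathbb E\big(\mathbb E[G\mid\mathcal F_k]\big)^2\le\mathbb EG^2=2/\sigma_{k+1}^2 .$$

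Suppose equality holds. From here on, $\phi_i$ and $q$ refer to $k+1$ controls. Then $G$ is $\mathcal F_k$-measurable, so it is unchanged by integrating out $\xi_{k+1}$. By symmetry the same holds for each of $\xi_2,\dots,\xi_{k+1}$. Hence $G=G(\xi_0,\xi_1)$, and $\phi_i-\phi_j=G(\xi_i,\xi_j)$ for $i\ne j$. Integrating $\xi_2$ out of the identity $G(\xi_0,\xi_1)=G(\xi_0,\xi_2)-G(\xi_1,\xi_2)$ gives

$$\phi_i-\phi_j=u(\xi_i)-u(\xi_j)\quad\text{for some }u\in L^2(f).$$

The set $U=\{f>0\}$ is open, and $u$ is locally integrable on it. The left side above is invariant under common shifts of the arguments. So $u'(x)=u'(y)$ as distributions on $U\times U$, and $u'$ equals a single constant $c$ on $U$. Since $\sum_i\phi_i=0$, the Hessian of $\log q$ is $-c(\mathrm{Id}-\mathbf 1\mathbf 1^T/(k+2))$ on $U^{k+2}$. By shift invariance, this holds throughout $\{q>0\}=U^{k+2}+\mathbb R\mathbf 1$.

On a connected component of $\{q>0\}$, then, $\log q$ is a quadratic polynomial. By continuity, $q$ cannot vanish on the boundary of the component, so that boundary is empty. Thus the differences are jointly Gaussian. In particular $\xi_0-\xi_1$ is Gaussian, and so is $f$ by Cramér's decomposition theorem.

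(ii). Condition on $\mathcal F_k$, and let $\pi$ be the conditional density of $\xi_0$. Observing also $y=\xi_0-\xi_{k+1}$ changes it to a multiple of $\pi(t)f(t-y)$. By log-concavity, this family has monotone likelihood ratio, so it is stochastically increasing in $y$.

For $i=0,1$, the variable $\phi_i^{k+1}$ is the mean under this density of $t\mapsto\psi(t-(\xi_0-\xi_i))$, which is nondecreasing on the support of $\pi$. Both variables are therefore nondecreasing in $y$. Chebyshev's association inequality gives

$$\mathbb E[\phi_0^{k+1}\phi_1^{k+1}\mid\mathcal F_k]\ge\phi_0^k\phi_1^k .$$

Taking expectations and using (1), we get $1/((k+2)\sigma_{k+1}^2)\le1/((k+1)\sigma_k^2)$. $\square$

Our main construction shows that nothing can be added to part (i).

**Theorem 3.2.** *For any numbers $s_1>s_2>\dots>s_K>0$, there is a finite mixture of Gaussians with $\sigma_k^2=s_k$ for $k=1,\dots,K$.*

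The noise will be built from layers. Layer $d$ looks Gaussian with fewer than $d$ controls, and can be computed and subtracted with $d$ or more. This resembles threshold secret sharing (Shamir, 1979), and we obtain it by random binning (Slepian and Wolf, 1973).

**Lemma 3.3.** *For every $d\ge2$ and $\varepsilon>0$, there is a finitely valued random pair $(A,\zeta)\in\mathbb Z\times\mathbb R$ whose i.i.d. copies $(A_i,\zeta_i)$ have the following properties.*

*(i). With probability at least $1-\varepsilon$, $\zeta_0$ equals a fixed function of $(A_0-A_i)_{i=1}^d$.*

*(ii). On an extended probability space, there is a standard Gaussian vector $(G_0,\dots,G_{d-1})$, independent of $(A_0-A_i)_{i=1}^{d-1}$, with $\mathbb E\sum_{i<d}|\zeta_i-G_i|\le\varepsilon$.*

*Proof.* Take a large integer $B$, put $n=B^{2d-1}$, and let $X$ be uniform on $[n]=\{1,\dots,n\}$. For tables $t:[n]\to[B^2]$ and $z:[n]\to\mathbb R$ chosen below, set

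$$A=2B^2X+t(X),\qquad\zeta=z(X).$$

Knowing $A_0-A_i$ is equivalent to knowing $h_i=X_i-X_0$ and $t(X_i)-t(X_0)$. Given these quantities for $i\le k$, the variable $X_0$ is uniform on the set

$$\mathcal C_k=\{x:\ x+h_i\in[n]\text{ and }t(x+h_i)-t(x)=t(X_i)-t(X_0)\text{ for }0\le i\le k\}.$$

The points $X_0,\dots,X_d$ are distinct with probability $1-O(1/n)$. Constants in this proof depend only on $d$.

(i). Draw the entries of $t$ independently and uniformly. Condition on distinct $X_0,\dots,X_d$, and fix $x\ne X_0$.

If $\{x+h_i\}$ is disjoint from $\{X_i\}$, then $x\in\mathcal C_d$ requires $d$ fresh entries to take prescribed values, which has probability at most $B^{-2d}$. There are at most $(d+1)^2$ other values of $x$. For each of these, some $x+h_i$ still lies outside $\{X_i\}$, and its entry is prescribed by the remaining entries. This has probability at most $B^{-2}$. Hence

$$\mathbb P(\mathcal C_d\ne\{X_0\})\le nB^{-2d}+(d+1)^2B^{-2}+O(1/n)=O(1/B).$$

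Fix a table $t$ that attains this bound. When $\mathcal C_d=\{X_0\}$, the differences determine $X_0$, and hence $\zeta_0$.

(ii). The vector $\mathcal A=(A_0-A_i)_{i=1}^{d-1}$ takes at most $(4nB^2)^{d-1}$ values, each with probability $|\mathcal C_{d-1}|/n^d$. Therefore

$$\mathbb P(|\mathcal C_{d-1}|\le\sqrt B)\le4^{d-1}/\sqrt B.$$

Given $\mathcal A$, the law of $(\zeta_i)_{i<d}$ is the empirical law of the vectors $(z(x+h_i))_{i<d}$ over $x\in\mathcal C_{d-1}$. Draw the entries of $z$ independently from $\mathcal N(0,1)$. If the $h_i$ are distinct, each of these vectors is standard Gaussian and shares entries with fewer than $d^2$ others. Greedy coloring splits the vectors into at most $d^2$ classes, each an i.i.d. sample.

Let $\delta_j$ be the expected Wasserstein-1 distance, for the $\ell_1$ norm, between the standard Gaussian law and the empirical law of $j$ samples from it. Then $\delta_j\to0$. By convexity, the expected distance for our empirical law is at most

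$$d^2\max_{j\le|\mathcal C_{d-1}|}j\delta_j\big/|\mathcal C_{d-1}|,$$

which tends to zero as $|\mathcal C_{d-1}|\to\infty$. For every value of $\mathcal A$, the expected distance is at most $2d$.

The distance averaged over $\mathcal A$ and $z$ thus tends to zero as $B\to\infty$. For large $B$, fix a table $z$ whose average over $\mathcal A$ is at most $\varepsilon$. Coupling optimally for each value of $\mathcal A$ produces the vector $(G_i)$. $\square$

We also need Fisher information to be stable under such approximations. For a random vector $D\in\mathbb R^k$, let $\mathcal I(D)$ be the information about $\mu$ in $\mu\mathbf 1+D$. Write $\partial$ for the derivative along $\mathbf 1$.

**Lemma 3.4.** *Let $N$ be a nondegenerate Gaussian vector independent of $(W,\tilde W)$. With $C$ depending only on the law of $N$,*

$$\big|\mathcal I(W+N)^{1/2}-\mathcal I(\tilde W+N)^{1/2}\big|\le C\big(\mathbb E\min\{1,\|W-\tilde W\|\}\big)^{1/4}.$$

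*Proof.* Let $p$ and $\tilde p$ be the two densities, so that $\mathcal I(W+N)=4\|\partial\sqrt p\|_2^2$. The ratios $\partial p/p$ and $\partial^2p/p$ are conditional expectations of fixed polynomials in $N$. By Jensen's inequality,

$$\partial^2\sqrt p=\sqrt p\,\Big(\frac{\partial^2p}{2p}-\frac{(\partial p)^2}{4p^2}\Big)$$

has $L^2$ norm at most $C$, and the same holds for $\tilde p$. For $e=\sqrt p-\sqrt{\tilde p}$ we have $\|\partial e\|_2^2\le\|e\|_2\|\partial^2e\|_2$. Finally, $\|e\|_2^2\le\|p-\tilde p\|_1\le C\,\mathbb E\min\{1,\|W-\tilde W\|\}$. $\square$

*Proof of Theorem 3.2.* Choose $\eta>0$ so that every $v$ in the cube $Q=\{v:\|v-s\|_\infty\le\eta\}$ satisfies $v_1>\dots>v_K\ge s_K/2$. Take independent pairs $(A^{(d)},\zeta^{(d)})$ from Lemma 3.3 for $d=2,\dots,K$. Let $A=\sum_d\Lambda^dA^{(d)}$, with an integer $\Lambda$ so large that a difference of two copies of $A$ determines the difference in every layer. For $v\in Q$, $M>0$ and an independent standard Gaussian $Z$, define

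$$\xi=MA+\sum_{d=2}^K\sqrt{v_{d-1}-v_d}\;\zeta^{(d)}+\sqrt{v_K}\,Z.$$

Its law is a finite Gaussian mixture, and so is regular.

Fix $k\le K$ and take $k+1$ copies of $\xi$. For $d\le k$, replace each $\zeta_i^{(d)}$ by the function of $\Delta A$ supplied by Lemma 3.3(i) and exchangeability. For $d>k$, replace it by the Gaussian $G_i^{(d)}$ of Lemma 3.3(ii), coupling the layers independently. The Gaussian variances add up to $v_k$, so $\Delta\xi$ becomes

$$\tilde D=M\Delta A+w_v(\Delta A)+\sqrt{v_k}\,\Delta\tilde Z .$$

Here $\tilde Z$ is standard Gaussian and independent of $\Delta A$, and the function $w_v$ is bounded uniformly in $v$ and does not depend on $M$.

We have $\mathbb E\min\{1,\|\Delta\xi-\tilde D\|\}=O(\varepsilon)$. Both vectors contain an independent Gaussian summand distributed as $\sqrt{s_K/2}\,\Delta Z$. Lemma 3.4 gives

$$I_k^{1/2}-\mathcal I(\tilde D)^{1/2}=O(\varepsilon^{1/4}),\quad\text{uniformly in }v\in Q\text{ and }M.$$

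The score of $\tilde D$ is $\mathbb E[S\mid\tilde D]$, where $S=\big(\tilde Z_0-\frac1{k+1}\sum_i\tilde Z_i\big)/\sqrt{v_k}$. As $M\to\infty$, rounding $\tilde D/M$ recovers $\Delta A$, and hence $S$, with probability tending to one uniformly on $Q$. Truncating this estimate of $S$ at a large constant shows that $\mathbb E(S-\mathbb E[S\mid\tilde D])^2\to0$ uniformly. Thus

$$\mathcal I(\tilde D)\to\mathbb ES^2=\frac{k}{(k+1)v_k}.$$

Choose $\varepsilon$ small and then $M$ large. The map $F(v)=(\sigma_1^2,\dots,\sigma_K^2)$ then satisfies $\|F(v)-v\|_\infty\le\eta$ on $Q$, and it is continuous by Lemma 3.4. So $v\mapsto s+v-F(v)$ maps $Q$ continuously into itself. Brouwer's theorem gives a fixed point, at which $F(v)=s$. $\square$

**Remarks.** (i). Correcting by sample means gives the error $\operatorname{Var}\xi\,(1+1/k)/r$ for any noise. By (2), the best estimator improves on it by the limiting factor $\operatorname{Var}\xi/\sigma_k^2$. Unless the noise is Gaussian, this factor grows with every added control.

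(ii). Controls need not have diminishing returns. The hundredth control can reduce the limiting error by an arbitrarily large factor.

### 3.2 The Range of the Optimal $k$

**Theorem 3.5.** *Fix $\ell\ge2$, and let $k^*$ be the large-crowd two-stage optimum.*

*(i). As $f$ ranges over regular densities, $k^*$ takes exactly the values $k_G,k_G+1,\dots,\ell-1$.*

*(ii). As $f$ ranges over regular log-concave densities, $k^*$ takes exactly the values $k_G,k_G+1,\dots,\lfloor\ell/2\rfloor$.*

*Proof.* (i). For $k<k_G$ we have $g(k)<g(k_G)$ and $\sigma_k^2\ge\sigma_{k_G}^2$. So $k^*\ge k_G$, with equality for Gaussian noise.

Now let $j>k_G$, so that $g$ is strictly decreasing from $j$ on. Apply Theorem 3.2 with $K=\ell-1$, taking $s_k$ very large for $k<j$ and very close to $1$ for $k\ge j$. Then $k^*=j$.

(ii). Write $V_k=k(\ell-k)\cdot I_k/k$. By Theorem 3.1(ii), both factors are nonincreasing from $\lfloor\ell/2\rfloor$ on, so $k^*\le\lfloor\ell/2\rfloor$.

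For the converse, let $e^\xi$ have the Gamma distribution with shape $\alpha$. Then $f(x)\propto\exp(\alpha x-e^x)$ is regular and log-concave, and $\psi(x)=e^x-\alpha$. The differences are equivalent to the Dirichlet vector $P_i=e^{\xi_i}/\sum_je^{\xi_j}$, which is independent of the sum. Hence $\phi_0^k=(k+1)\alpha P_0-\alpha$, and the variance of a Beta variable gives

$$I_k=\frac{\alpha k}{k+a},\qquad a=1+\frac1\alpha.\tag{3}$$

Thus $V_{k+1}>V_k$ exactly when $\ell>2k+1+k(k+1)/a$. For $k_G<j\le\lfloor\ell/2\rfloor$, the number $j(j-1)/(\ell-2j+1)$ is at least $1$. Taking $a$ slightly above it gives $k^*=j$. $\square$

**Remarks.** The constant $a$ in (3) is the one in the rule $\sqrt{a\ell}$ of Liu et al. (2013). That rule fixes a smooth model and lets $\ell$ grow. Theorem 3.5 shows how far the optimum can move at a fixed budget.

### 3.3 Choosing $k$ When the Noise Is Unknown

The assignment is usually fixed before anything is learned about $f$. We allow *mixed designs*, in which a fraction $p_k$ of the workers get $k$ controls and each group spreads its labels evenly over the targets. Information adds over workers, so the argument for (2) gives the limiting MSE $n_t/(m\sum_kp_kV_k)$ for rational $p$. Define the *regret*

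$$\rho(p,f)=\frac{\max_kV_k}{\sum_kp_kV_k}.$$

This is the factor lost against the best two-stage design for $f$, in the large-crowd limit.

**Theorem 3.6.** *(i). Giving every worker $\lceil\ell/4\rceil$ controls has regret at most $4/3$ for every regular log-concave $f$. Every mixed design has worst-case regret at least $4/3-o(1)$ over this class, as $\ell\to\infty$.*

*(ii). Over all regular $f$,*

$$\min_p\sup_f\rho(p,f)=H:=\sum_{k=k_G}^{\ell-1}\Big(1-\frac{g(k+1)}{g(k)}\Big)=\ln\ell+O(1).$$

*The minimum is attained by $p_k=(1-g(k+1)/g(k))/H$ for $k_G\le k\le\ell-1$.*

*Proof.* (i). Let $k=\lceil\ell/4\rceil$. For $j\le k$, Theorem 3.1(i) gives

$$\frac{V_j}{V_k}\le\frac{g(j)}{g(k)}\le\frac{\ell-1}{\ell-k}\le\frac43 .$$

For $j>k$, Theorem 3.1(ii) and $\ell/4\le k\le3\ell/4$ give

$$\frac{V_j}{V_k}\le\frac{j(\ell-j)}{k(\ell-k)}\le\frac{\ell^2/4}{3\ell^2/16}=\frac43.$$

For the lower bound, put $\kappa=\sum_kp_kk/\ell$. Gaussian noise gives $1/\rho\le(1-\kappa)\ell/g(k_G)$, and $g(k_G)/\ell\to1$. Letting $\alpha\to0$ in (3), concavity gives

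$$\lim_{\alpha\to0}\frac1\rho=\frac{\sum_kp_kk(\ell-k)}{\lfloor\ell^2/4\rfloor}\le\frac{\kappa(1-\kappa)\ell^2}{\lfloor\ell^2/4\rfloor}.$$

The claim follows because $\min\{1-\kappa,\,4\kappa(1-\kappa)\}\le3/4$.

(ii). For the stated design and $j=k^*\ge k_G$, monotonicity and $g(\ell)=0$ give

$$\sum_kp_kV_k\ge\frac1{H\sigma_j^2}\sum_{k\ge j}\big(g(k)-g(k+1)\big)=\frac{V_j}H .$$

Conversely, let $p$ have worst-case regret $\rho$, and put $T_d=\sum_{k\ge d}p_kg(k)$. By Theorem 3.2, $1/\sigma_k^2$ can be made arbitrarily close to the indicator of $k\ge d$. Hence $T_d\ge g(d)/\rho$ for every $d$. Since $g$ is nonincreasing from $k_G$ on, summation by parts gives

$$1\ge\sum_{k\ge k_G}p_k=\frac{T_{k_G}}{g(k_G)}+\sum_{k=k_G+1}^{\ell-1}T_k\Big(\frac1{g(k)}-\frac1{g(k-1)}\Big)\ge\frac H\rho .$$

Finally, $1-g(k+1)/g(k)=1/(\ell-k)+O(1/k^2)$, which sums to $\ln\ell+O(1)$. $\square$

**Remarks.** (i). By Theorem 3.1 and (3), the square-root rule has worst-case regret exactly $\lfloor\ell^2/4\rfloor/(k_G(\ell-k_G))\sim\sqrt\ell/4$ over log-concave noise. By Theorem 3.2, every single choice $k<\ell-1$ has unbounded regret over regular noise.

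(ii). The weights in part (ii) resemble the harmonic hedging used in online search (El-Yaniv et al., 2001).

The estimator need not know $f$ either, if accuracy is measured by the limiting distribution. The argument follows the adaptive estimators of Stone (1975) and Bickel (1982), with exchangeability in place of symmetry.

**Proposition 3.7.** *For each $k$, there are a two-stage estimator $\hat\mu$ and a statistic $\hat I$, neither using $f$, such that for every regular $f$, as $r\to\infty$, $\sqrt r(\hat\mu-\mu)\to\mathcal N(0,1/I_k)$ in distribution and $\hat I\to I_k$ in probability.*

*Proof.* Permutations of $\xi_0,\dots,\xi_k$ act linearly on $\Delta\xi$ and preserve its law. Take a countable, uniformly dense subset of $C_c^\infty(\mathbb R^k)$, and subtract from each member its average over these permutations. The resulting functions $\chi_1,\chi_2,\dots$ have mean zero for every $f$. Their $L^2$ closure contains $\phi_0^k$, whose permutation average is zero. Integration by parts gives

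$$\mathbb E(2\partial\chi-\chi^2)=I_k-\mathbb E(\chi-\phi_0^k)^2.\tag{4}$$

Let $D_j$ be worker $j$'s observed differences. Set aside $\lceil\sqrt r\rceil$ workers, and center their $D_j$ using their own sample-mean estimate of $\mu$. Let $\hat\chi$ maximize their empirical version of the left side of (4), among those $\chi_h$ with $h\le\log r$ and $|\chi_h|,|\partial\chi_h|,|\partial^2\chi_h|\le\log r$. Chebyshev's inequality and the derivative bounds make the empirical errors uniformly $O_P(r^{-1/4}\log^3r)$. So $\|\hat\chi-\phi_0^k\|_{L^2}\to0$ in probability.

Let $\tilde\mu$ be the sample-mean estimate from the remaining workers. Averaging over these workers, put

$$\hat I=\operatorname{avg}\partial\hat\chi(D_j-\tilde\mu\mathbf 1),\qquad\hat\mu=\tilde\mu+\operatorname{avg}\hat\chi(D_j-\tilde\mu\mathbf 1)/\hat I.$$

Since $\tilde\mu-\mu=O_P(r^{-1/2})$ and $\mathbb E\partial\chi=\mathbb E\chi\phi_0^k$, we have $\hat I\to I_k$. Taylor's theorem gives

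$$\hat\mu-\mu=\operatorname{avg}\hat\chi(D_j-\mu\mathbf 1)/\hat I+O_P(r^{-1}\log r).$$

Given the workers set aside, $\hat\chi-\phi_0^k$ has mean zero and vanishing variance. We may therefore replace $\hat\chi$ by $\phi_0^k$ and apply the central limit theorem. $\square$

In a mixed design, the groups' estimates can be combined with weights $r\hat I$, computed within each group.

### 3.4 Optimal Assignments for Joint Estimators

Fix an assignment in which each worker answers $\ell$ distinct items, any number of which may be controls. Let $A_t$ be its target-by-worker adjacency matrix and $R_t$ the diagonal matrix of target degrees. Assume that $L=R_t-A_tA_t^T/\ell$ is invertible.

**Theorem 3.8.** *Repeat the assignment with $N$ disjoint sets of workers. For regular $f$, the minimax MSE per target over all estimators is at least*

$$\sigma_{\ell-1}^2\operatorname{tr}(L^{-1})/(Nn_t),$$

*and its ratio to this bound tends to $1$ as $N\to\infty$.*

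*Proof.* Equivariant estimators depend only on the differences among each worker's $\ell$ answers. In one copy of the assignment, these are equivalent to the least squares estimate of $\mu$ together with the least squares residuals. This pair has the form $(\mu+X,Y)$ of Section 2.1.

By (1), each worker contributes the information matrix $\sigma_{\ell-1}^{-2}(\mathrm{Id}-\mathbf 1\mathbf 1^T/\ell)$, restricted to that worker's targets. The sum over workers is $L/\sigma_{\ell-1}^2$. The two facts of Section 2.1 complete the proof. $\square$

**Remarks.** This is the Gaussian formula in Theorem 3.3 of Liu et al. (2013), with the variance replaced by $\sigma_{\ell-1}^2$. That factor does not depend on the assignment or on $k$. The Gaussian ranking of assignments, and hence the Gaussian choice of $k$, is therefore correct for every regular noise in the large-crowd limit.

## 4 Examples

The square-root rule fails even in order of magnitude for two familiar distributions. The first reflects Fisher's (1934) observation that the double exponential law gives unusually large losses of information.

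**Proposition 4.1.** *For Laplace noise, the large-crowd optimum is $k^*=\Theta(\ell^{2/3})$.*

*Proof.* Take $f(x)=e^{-|x|}/2$, so that $\psi=\operatorname{sgn}$ and $1-I_k=\mathbb E(\operatorname{sgn}\xi_0-\phi_0^k)^2$. Let $\bar\xi$ be the mean of $\xi_1,\dots,\xi_k$. Comparing $\phi_0^k$ with the predictor $\operatorname{sgn}(\xi_0-\bar\xi)$ gives

$$1-I_k\le4\,\mathbb P(|\xi_0|\le|\bar\xi|)\le4\sqrt{2/k}.$$

For a lower bound, shift all coordinates by $t=k^{-1/2}$. This leaves $\phi_0^k$ unchanged, but flips $\operatorname{sgn}\xi_0$ when $-t<\xi_0<0$. Averaging the original and shifted integrals,

$$1-I_k\ge\frac{te^{-t}}2\int\min\Big\{\prod_{i=1}^kf(x_i),\prod_{i=1}^kf(x_i+t)\Big\}dx\ge\frac{te^{-t}}4\Big(1-\frac{t^2}8\Big)^{2k}.$$

The last step uses $\int\min\{p,\tilde p\}\ge\frac12(\int\sqrt{p\tilde p})^2$ and $\int\sqrt{f(x)f(x+t)}\,dx\ge1-t^2/8$. Thus $1-I_k=\Theta(k^{-1/2})$, so $1-V_k/\ell=\Theta(k/\ell+k^{-1/2})$. Every minimizer is $\Theta(\ell^{2/3})$. $\square$

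The second example needs no large-crowd limit.

**Proposition 4.2.** *Let the noise be standard exponential, $m=n_t$, and $\ell$ even. Every two-stage estimator with $k$ controls has worst-case MSE at least $1/(k(\ell-k))$, and $k=\ell/2$ allows MSE at most $16/\ell^2$. Hence every optimal $k$ is at least $\ell/16$, and the square-root rule loses a factor $\Omega(\sqrt\ell)$.*

*Proof.* Here $r=\ell-k$ and $q(x)=\exp(-\sum_i(x_i-\min x))/(k+1)$. The score of the differences is $1-(k+1)\mathbb 1\{\xi_0=\min_i\xi_i\}$, so $I_k=k$. This is finite, and the lower bound in (2) applies.

For the upper bound, subtract from each label the worker's smallest error on the controls, and take the minimum over workers. The error is $\min_{j\le r}(E_j-E_j'/k)$, with independent standard exponentials $E_j,E_j'$. Its positive part is at most $\min_jE_j$. Its squared negative part is at most $\sum_j(E_j'/k-E_j)_+^2$. The MSE is therefore at most $2/r^2+2r/(k^2(k+1))$, which is at most $16/\ell^2$ when $r=k=\ell/2$. $\square$

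## 5 Conclusion

For large crowds with additive biases and regular noise, the square-root rule marks the lower end of what two-stage estimation can require. The upper end is half of the budget for log-concave noise, and all but one question in general. A requester who assumes log-concavity can spend a quarter of the budget on controls and lose at most a factor $4/3$. A requester who estimates jointly can keep the Gaussian design.

The large-crowd limit is taken with the noise fixed, and the mixtures of Theorem 3.2 may need very many workers to approach it. The corresponding questions for few labels per target, and for workers with unequal variances, are not settled here.
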